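# SHARP THRESHOLDS FOR CONVERGENCE OF A SAFEGUARDED SPLITTING METHOD FOR THE LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang's basic splitting algorithm keeps each iterate above $E$ times the preceding one, where $E$ is diagonal with entries in $[0,1)$. His norm-contraction theorem assumes $E=0$. We determine what happens without this assumption, for the Euclidean norm and a nonnegative starting vector. For contractive splittings $M=B+C$ with $B$ positive definite, every constant $E$ preserves geometric convergence. If the entries of $E$ vary with the iteration in an interval $[a,b]\subset[0,1)$, convergence is guaranteed if and only if $b(2-a)\le 1$. Beyond this threshold, the contraction constant that can be tolerated in all dimensions depends on the structure of $B$. For $a=0$ and $b\to1$, it is zero for general $B$, asymptotic to $\sqrt{3(1-b)}$ for symmetric $B$, and of order $1/\ln(1/(1-b))$ for diagonal $B$.

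**Key Words.** Linear complementarity problem, matrix splittings, under-relaxation, contraction, cycling.

## 1. INTRODUCTION

Many iterative methods for the linear complementarity problem arise from a splitting $M=B+C$ of its matrix. Pang [14] gathered them into one basic algorithm, which has a second ingredient. A diagonal matrix $E$ forbids each variable to fall below a given fraction of its previous value. We call $E$ the *safeguard*. Mangasarian's under-relaxed scheme [12] is the case $E=(1-\lambda)I$.

Four approaches to convergence are developed in [14]. The symmetry, vector-contraction and monotone approaches all admit a nonzero safeguard. The norm-contraction approach, which originates with Ahn [2] and Aganagic [1], is given only for $E=0$. Its proof compares two subproblems with the same lower bounds, and a safeguard moves these bounds. The later norm-contraction theorems known to us [4, 5, 15] also keep the constraint set fixed.

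Our purpose is to find out whether this restriction is real. We allow the safeguard to change from step to step, with entries in $[a,b]$, and we take $B$ positive definite in the following overview.

The first result is that Euclidean contraction gives geometric convergence whenever $b(2-a)\le1$. This covers every sequence of safeguards bounded by $1/2$. The same theorem covers every constant safeguard. The second result is that the threshold is exact. Beyond it the algorithm can cycle on a $3$ by $3$ positive definite problem, even with $C=0$.

We then ask how small the contraction constant must be to ensure convergence in every dimension. For $a=0$ the critical constants are as follows.

| Matrix $B$ | $b\le 1/2$ | $b>1/2$ | $b\to1$ |
|---|---|---|---|
| general | $1$ | $0$ | $0$ |
| symmetric | $1$ | in $(0,1)$ | $\sim\sqrt{3(1-b)}$ |
| diagonal | $1$ | in $(0,1)$ | $\asymp 1/\ln\frac1{1-b}$ |

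The closest earlier result for asymmetric problems concerns $B=I$ with a constant scalar safeguard. The algorithm is then a relaxed projection method, whose direction is known to decrease Fukushima's regularized gap function [6, 19]. Our monitoring function extends that one. For symmetric $M$ and $E=0$, linear convergence is due to Luo and Tseng [11]. The safeguards of the recent paper [17] are acceptance tests, unrelated to $E$. We have found none of the above thresholds in the literature. Borrowed techniques are credited where they are used.

Section 2 states the algorithm and collects some tools. Section 3 proves convergence up to the threshold, and Section 4 constructs cycles beyond it. Sections 5 and 6 treat symmetric and diagonal $B$. The last section contains some remarks and open questions.

## 2. THE ALGORITHM WITH VARIABLE SAFEGUARDS

The linear complementarity problem $(q,M)$ asks for $x\in R^n$ with $x\ge0$, $q+Mx\ge0$ and $x^T(q+Mx)=0$.

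**Basic Algorithm.** Let $M=B+C$, and let $E^1,E^2,\dots$ be diagonal matrices with entries $e_i^k\in[0,1)$. Choose $x^0\ge0$. For $k\ge1$, let $x^k$ satisfy
$$u^k=q+Cx^{k-1}+Bx^k\ge0,\qquad x^k\ge E^kx^{k-1},\qquad (u^k)^T(x^k-E^kx^{k-1})=0. \tag{1}$$

All iterates are nonnegative. We write $d^k=x^k-x^{k-1}$. Throughout, $0\le a\le b<1$, and the safeguards *lie in* $[a,b]$ if all the $e_i^k$ do. Convergence is *geometric* if the error is $O(\rho^k)$ for some $\rho<1$.

The Euclidean norm and its induced matrix norm are denoted by $\|\cdot\|$. Positive definite and semi-definite matrices need not be symmetric. For such a matrix $B$, let $\|z\|_B=(z^TBz)^{1/2}$. The splitting is *$\gamma$-contractive* if $B$ is positive semi-definite and
$$|y^TCz|\le\gamma\|y\|_B\|z\|_B\qquad\text{for all }y,z. \tag{2}$$
The hypotheses of [14, Theorem 2] with $p=2$ imply (2) for some $\gamma<1$. If $B$ is positive definite and $\gamma<1$, then $M$ is positive definite. In that case each subproblem has a unique solution, and so does $(q,M)$. We denote the latter by $x^*$ and put $u^*=q+Mx^*$.

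Let $\gamma_{\rm pd}(a,b)$ be the supremum of those $\gamma\in[0,1)$ such that $x^k\to x^*$ for every $\gamma$-contractive splitting with $B$ positive definite, in every dimension, for all $q$, all $x^0\ge0$ and all safeguards in $[a,b]$. The supremum of the empty set is $0$. Define $\gamma_{\rm sym}$ and $\gamma_{\rm diag}$ by requiring in addition that $B$ be symmetric or diagonal. Then
$$\gamma_{\rm pd}\le\gamma_{\rm sym}\le\gamma_{\rm diag}\le1 .$$

We use three standard facts. Let $\operatorname{res}(x)=\min(x,q+Mx)$, taken componentwise.

(i) If $\|\operatorname{res}(x)\|$ is sufficiently small, then $(q,M)$ is solvable and the distance from $x$ to its solution set is $O(\|\operatorname{res}(x)\|)$, with constants depending only on $q$ and $M$. Solvability holds because the range of $\operatorname{res}$ is a finite union of polyhedra, hence closed. The estimate is Robinson's error bound [16]; see also [11].

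(ii) For safeguards in $[0,b]$, we have $\|\operatorname{res}(x^{k-1})\|\le(1+\|B\|)\|d^k\|/(1-b)$. Indeed, (1) says that
$$\min\big((I-E^k)x^{k-1}+d^k,\ q+Mx^{k-1}+Bd^k\big)=0,$$
and $|\min(ts,f)|\ge t|\min(s,f)|$ for $s\ge0$ and $0<t\le1$.

(iii) If $\alpha_k\ge0$ and $\sum_{k\ge m}\alpha_k\le\tau\alpha_m$ for a constant $\tau\ge1$ and all $m$, then $\alpha_k\to0$ geometrically, since the tails shrink by the factor $1-1/\tau$.

A positive diagonal $B$ is reduced to $I$ by the scaling $x\mapsto B^{1/2}x$, $u\mapsto B^{-1/2}u$. For $B=I$, condition (2) means $\|C\|\le\gamma$, and (1) becomes
$$x^k=\max(E^kx^{k-1},\ -q-Cx^{k-1}). \tag{3}$$
The following lemma produces cycles of (3). Constructing a cycle first and fitting the data to it afterwards is a familiar device; see for instance [7].

**Lemma 1.** *Let $x^k,y^k\in R^n$ have period $N$. Suppose that*
$$\Big\|\sum_{k=0}^{N-1}c_ky^k\Big\|\le\gamma\Big\|\sum_{k=0}^{N-1}c_kx^{k-1}\Big\|\qquad\text{whenever }\sum_kc_k=0 .$$
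*Then there are $q$ and $C$ with $\|C\|\le\gamma$ and $y^k=-q-Cx^{k-1}$ for all $k$.*

**Proof.** The map $\sum c_kx^{k-1}\mapsto-\sum c_ky^k$ is well defined on a subspace and has norm at most $\gamma$. Extend it by zero on the orthogonal complement to get $C$. Then $y^k+Cx^{k-1}$ is independent of $k$. ∎

## 3. CONVERGENCE UP TO THE THRESHOLD

The main convergence theorem restricts only the speed at which a safeguard may decrease.

**Theorem 1.** *Suppose that*

(3.1) *the splitting is $\gamma$-contractive with $\gamma<1$, and each subproblem (1) is solvable;*

(3.2) *the safeguards lie in $[0,b]$ with $b<1$;*

(3.3) *$e_i^k(1-e_i^{k+1})\le\theta(1-e_i^k)$ for all $i$ and $k$.*

*(a) If $\theta<1$, then $(q,M)$ is solvable, $(B+B^T)x^k$ converges geometrically, and the distance from $x^k$ to the solution set tends to zero geometrically.*

*(b) If $\theta\le1$ and $B$ is positive definite, then $x^k\to x^*$ geometrically.*

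We note some special cases before giving the proof. Constant safeguards, and more generally nondecreasing ones, satisfy (3.3) with $\theta=b$. In the block setting of [14, Theorem 2] with $p=2$, part (a) therefore gives convergence of $x_\alpha^k$ for every constant $E$. It also shows, without a Slater condition, that the full iterates approach the solution set.

For $\theta=1$, condition (3.3) says that $1/(1-e_i^k)$ decreases by at most one per step. Arbitrary safeguards in $[a,b]$ satisfy (3.3) with $\theta=b(1-a)/(1-b)$. This is at most one exactly when $b(2-a)\le1$.

**Proof of Theorem 1.** If $u_i^k>0$, then $x_i^k=e_i^kx_i^{k-1}$. Hence
$$g_k:=-(u^k)^Td^k=\sum_iu_i^k(1-e_i^k)x_i^{k-1}\ge0 .$$
We monitor $\Phi_k=g_k+\frac12\|d^k\|_B^2$. For $B=I$ and a scalar safeguard, this is a multiple of the gap function of [6] at $x^{k-1}$.

Since $-d_i^{k+1}\le(1-e_i^{k+1})x_i^k$, condition (3.3) gives
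$$-(u^k)^Td^{k+1}\le\sum_iu_i^k(1-e_i^{k+1})e_i^kx_i^{k-1}\le\theta g_k .$$
Also $u^{k+1}-u^k=Bd^{k+1}+Cd^k$. Therefore, by (2),
$$\theta g_k-g_{k+1}\ge(d^{k+1})^T(u^{k+1}-u^k)\ge\tfrac12\|d^{k+1}\|_B^2-\tfrac12\gamma^2\|d^k\|_B^2 ,$$
that is,
$$\Phi_{k+1}\le\theta g_k+\tfrac12\gamma^2\|d^k\|_B^2. \tag{4}$$

(a) By (4), $\Phi_{k+1}\le\max(\theta,\gamma^2)\Phi_k$. The vectors $(B+B^T)d^k$ and $Cd^k$ are $O(\|d^k\|_B)$, the latter by (2). So both decay geometrically, and $(B+B^T)x^k$ converges geometrically. Moreover,
$$\|\min(x^k,u^k)\|^2\le(x^k)^Tu^k\le\frac b{1-b}\,g_k .$$
Since $q+Mx^k=u^k+Cd^k$, the residual $\operatorname{res}(x^k)$ decays geometrically. Now apply (i).

(b) We may assume $b>0$. By (4),
$$\Phi_{k+1}\le\Phi_k-\tfrac12(1-\gamma^2)\|d^k\|_B^2, \tag{5}$$
so $d^k\to0$. By (i) and (ii), the vectors $x^{k-1}-x^*$, $x^k-x^*$ and $u^k-u^*$ are $O(\|d^k\|)$.

If $u_i^*=0$, it follows that $u_i^kd_i^k=O(\|d^k\|^2)$. If $u_i^*>0$, then eventually $u_i^k>0$ and $x_i^k\le bx_i^{k-1}$, so $u_i^kd_i^k=O(b^k)$. Thus $\Phi_k=O(\|d^k\|_B^2+b^k)$. Inserting this in (5) gives $\Phi_{k+1}\le\rho\Phi_k+O(b^k)$ for some $\rho<1$. Hence $\Phi_k$, $d^k$ and $x^k-x^*$ decay geometrically. ∎

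## 4. CYCLES BEYOND THE THRESHOLD

Three variables suffice to show that the threshold is exact.

**Theorem 2.** *Let $0\le a\le b<1$ and $b>0$.*

*(a) There are a $3$ by $3$ P-matrix $M$, a vector $q$ and safeguards with entries in $\{a,b\}$ for which the splitting $(M,0)$ has a cycle of period three containing no solution. The matrix $M$ is positive definite if $b(2-a)>1$, and positive semi-definite if $b(2-a)=1$.*

*(b) If $b(2-a)>1$, there is also a cycle of period three with $n=3$, $B=I$, $\|C\|<1$ and scalar safeguards $E^k\in\{aI,bI\}$.*

**Corollary.** *If $b(2-a)\le1$, all three critical constants equal one. Otherwise $\gamma_{\rm pd}(a,b)=0$ and $\gamma_{\rm sym}(a,b)\le\gamma_{\rm diag}(a,b)<1$.*

Part (a) has two further consequences. The equality case shows that Theorem 1(a) fails for $\theta=1$. The case $a=b$ shows that positive definiteness cannot be relaxed to the P-property (positive principal minors), even for constant safeguards. Indeed, a method that terminates in one step for $E=0$ can cycle for $E=bI$, however small $b>0$ is. Cyclic matrices of the kind used below are known for producing spirals in the Skorokhod problem [3].

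**Proof of Theorem 2.** Read indices modulo three. Let $(\xi_0,\xi_1,\xi_2)=(1,b,ab)$ and $(e_0,e_1,e_2)=(a,b,a)$. Then $\xi_j\ge e_j\xi_{j-1}$, with equality for $j=1,2$.

(a) Put $\mu=(1-ab)/(b-ab)>1$ and
$$(Mx)_i=x_i+\mu x_{i-1},\qquad q_i=-1-\mu ab,\qquad x_i^k=\xi_{k+i},\qquad e_i^k=e_{k+i}.$$
Then $(q+Mx^k)_i$ vanishes if $k+i\equiv0$ or $2$, and equals $\mu(1-ab)-(1-b)>0$ if $k+i\equiv1$. So (1) holds. No $x^k$ is a solution, because $\xi_1>0$.

The principal minors of $M$ are $1$ and $1+\mu^3$. The eigenvalues of its symmetric part are $1+\mu$ and $1-\mu/2$. Finally, $2-\mu$ has the sign of $b(2-a)-1$.

(b) Let $\delta=b(2-a)-1$ and $0<\varepsilon<\delta/3$. On the plane $c_0+c_1+c_2=0$, define $(Sc)_k=c_{k+1}$ and $H(c)=2c_1\,c^T\xi$. Since $\sum c_kc_{k+1}=-\frac12\|c\|^2$ there,
$$H(c)+H(Sc)+H(S^2c)=\delta\|c\|^2 .$$
Let $Q(c)=t\|c\|^2+\frac\varepsilon3\big(2H(c)+H(Sc)\big)$. For large $t$, the form $Q(c)-(c^T\xi)^2$ is positive definite on the plane. It then equals $(c^T\xi')^2+(c^T\xi'')^2$ for some $\xi',\xi''$. Adding a large constant to all their entries does not affect this identity, and ensures $\xi'_k\ge b\xi'_{k-1}>0$ and $\xi''_k\ge b\xi''_{k-1}>0$.

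Put $x^k=(\xi_k,\xi'_k,\xi''_k)^T$. Let $y^k=x^k$, except that the first entry of $y^1$ is $b-\varepsilon$. Then $x^k=\max(e_kx^{k-1},y^k)$. For nonzero $c$ in the plane,
$$\Big\|\sum c_kx^{k-1}\Big\|^2-\Big\|\sum c_ky^k\Big\|^2=Q(Sc)-Q(c)+\varepsilon H(c)-\varepsilon^2c_1^2=\frac{\varepsilon\delta}3\|c\|^2-\varepsilon^2c_1^2>0 .$$
By compactness, Lemma 1 applies with some $\gamma<1$. ∎

## 5. THE CRITICAL CONSTANT FOR SYMMETRIC $B$

When $B$ is symmetric, a sufficiently small contraction constant restores convergence. The matrices $C$ and $M$ need not be symmetric.

**Theorem 3.** *For every $b\in[0,1)$, $\gamma_{\rm sym}(0,b)\ge\sqrt{1-b^2}$. Moreover,*
$$\lim_{b\to1}\frac{\gamma_{\rm sym}(0,b)}{\sqrt{1-b}}=\sqrt3 .$$

For the lower bounds we use multipliers in the sense of Zames and Falb [18], which were brought to the analysis of algorithms in [9]. The variable safeguard enters only through the requirement $p_1\ge b$ below.

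**Lemma 2.** *Let $B$ be symmetric positive definite, let the splitting be $\gamma$-contractive with $\gamma<1$, and let the safeguards lie in $[0,b]$. Suppose that $p_1,p_2,\ldots\ge0$ satisfy*

(5.1) *$p_1\ge b$ and $\kappa:=1-\sum_mp_m>0$;*

(5.2) *the function $h(t)=1-\sum_mp_m\exp(\mathrm imt)$ has $\operatorname{Re}h(t)>\gamma|h(t)|$ for all real $t$.*

*Then $x^k\to x^*$ geometrically.*

**Proof.** Fix $K$. Let $z^k=0$ for $k<0$, let $z^k=x^k-x^*$ for $0\le k\le K$, and let $z^k=-B^{-1}Cz^{k-1}$ for $k>K$. By (2), this sequence decays geometrically. Put
$$v^k=Bz^k+Cz^{k-1},\qquad w^k=z^k-\sum_mp_mz^{k-m},\qquad \hat z(t)=\sum_kz^k\exp(\mathrm ikt).$$
Condition (2) says $\|B^{-1/2}CB^{-1/2}\|\le\gamma$, so it extends to complex vectors. With $\delta=\min_t(\operatorname{Re}h-\gamma|h|)>0$, Parseval's identity gives
$$\sum_k(v^k)^Tw^k=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{Re}\Big[\bar h\,\hat z^H\big(B+\exp(\mathrm it)C\big)\hat z\Big]dt\ \ge\ \delta\sum_k\|z^k\|_B^2. \tag{6}$$

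On the left, $v^k=0$ outside $[0,K]$, and the term $k=0$ is $\|z^0\|_B^2$. For $1\le k\le K$, we have $v^k=u^k-u^*$ and
$$w^k=x^k-\sum_{m\le k}p_mx^{k-m}-\Big(1-\sum_{m\le k}p_m\Big)x^*\le x^k-E^kx^{k-1}.$$
Hence $(u^k)^Tw^k\le0$. Since $(u^*)^Tz^k=(u^*)^Tx^k\ge0$ for $0\le k\le K$, we also have
$$\sum_{k=0}^K(u^*)^Tw^k\ge\kappa\sum_{k=0}^K(u^*)^Tx^k .$$
Put $\alpha_k=\|x^k-x^*\|_B^2+(u^*)^Tx^k$. The left side of (6) is then at most $\alpha_0-\kappa\sum_{k=0}^K(u^*)^Tx^k$, so
$$\min(\delta,\kappa)\sum_{k=0}^K\alpha_k\le\alpha_0 .$$
Let $K\to\infty$. Any iterate can serve as the starting vector, so (iii) applies. ∎

**Proof of Theorem 3.** For $h(t)=1-b\exp(\mathrm it)$ we have $|\arg h|\le\arcsin b$. Lemma 2 gives the first assertion.

*The lower limit.* Fix $0<\lambda<\sqrt3$. Let $P=\lceil\pi/(\lambda\sqrt{1-b})\rceil$ and $\beta=\pi/P$, so that $\beta\sim\lambda\sqrt{1-b}$. Take
$$h(t)=1-b\exp(\mathrm it)-\frac{2b}{P^2}\sum_{j\ge1}\frac{\exp(\mathrm ijPt)}{j^2}.$$
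For $b$ near one,
$$\kappa=1-b-b\beta^2/3\ge(1-\lambda^2/3)(1-b)>\beta(1-b).$$
The sum $\sum_{j\ge1}(1-\cos js)/j^2$ is nonnegative, and equals $\pi s/2-s^2/4$ on $[0,2\pi]$. On $[0,\pi]$ we have $1-\cos t\ge(t/2)\sin t$ and $t\ge\sin t$. So on that interval,
$$\operatorname{Re}h(t)\ge\kappa+b(1-\cos t)+bt\,(\beta-t/2)_+\ge\kappa+b\beta\sin t .$$
There we also have $|\operatorname{Im}h(t)|\le b\sin t+1-b$. Thus $\operatorname{Re}h>\beta|\operatorname{Im}h|$ on $[0,\pi]$, and by symmetry everywhere. Lemma 2 applies with $\gamma=\beta/\sqrt{1+\beta^2}\sim\lambda\sqrt{1-b}$.

*The upper limit.* Fix $\lambda>\sqrt3$ and an integer $J\ge2$ with $(1-J^{-2})\lambda^2>3$. Let $\varphi=\lambda\sqrt{1-b}$, $N=\lceil\pi J/\varphi\rceil$ and $t_0=2\pi/N\sim2\varphi/J$. Define
$$F(t)=1+J\varphi+2\sum_{j=1}^{J-1}(1-j/J)\cos(jt+\varphi).$$
At $\varphi=0$ this is the nonnegative Fejér kernel. The phase shifts change it by at most $(J-1)\varphi$, so $F>0$. As $b\to1$, we have $F(-t_0)\to J$ and
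$$F(-t_0)-F(0)\sim4\varphi^2\sum_{j=1}^{J-1}\frac jJ\Big(1-\frac jJ\Big)^2=\frac{J^2-1}{3J}\varphi^2 .$$
So for $b$ near one there is $\varepsilon>0$ with $F(0)+\varepsilon\le bF(-t_0)$. We may also assume $N>2J$ and $\varphi<1$.

Read indices modulo $N$. Let $\chi$ be the indicator vector of the index $0$, and put
$$\xi_k=F(kt_0)+\varepsilon\chi_k,\qquad x_i^k=\xi_{k+i},\qquad u_i^k=\chi_{k+i}.$$
Take $e_i^k=\xi_0/\xi_{-1}\le b$ when $k+i\equiv0$, and $e_i^k=0$ otherwise. The inequalities and the complementarity in (1) then hold.

Each discrete Fourier coefficient of $\xi$ is $\varepsilon$ plus a nonnegative multiple of $1$, $\exp(\mathrm i\varphi)$ or $\exp(-\mathrm i\varphi)$. Hence there is a real circulant matrix $A$ with $A\xi=\chi$, and its eigenvalues are nonzero with arguments in $[-\varphi,\varphi]$. Let $(Sx)_i=x_{i+1}$, and set
$$B=(A^TA)^{1/2},\qquad C=(A-B)S,\qquad q=0 .$$
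The Fourier basis diagonalizes all these matrices, and it shows that $\|B^{-1/2}CB^{-1/2}\|\le\varphi$. Since $x^k=Sx^{k-1}$, we have $Bx^k+Cx^{k-1}=Ax^k=u^k$. Thus (1) has a nonconstant periodic solution, and $\gamma_{\rm sym}(0,b)\le\lambda\sqrt{1-b}$. ∎

## 6. THE CRITICAL CONSTANT FOR DIAGONAL $B$

The diagonal case contains the projected Jacobi method and Aganagic's scheme [1]. Here the critical constant decreases much more slowly, and a single ratio determines its order.

**Theorem 4.** *Let $0\le a<b<1$ and $R=(1-a)/(1-b)$. Then*
$$\frac1{16(2+\log_2R)}\le\gamma_{\rm diag}(a,b)\le\frac{16}{\ln R}.$$
*For positive diagonal $B$ and $\gamma$ below the lower bound, the convergence is geometric.*

The proof measures each coordinate by its square variation in time. We combine the dyadic decomposition of Rademacher and Menshov, in its variational form [10], with a lemma about the safeguard. A logarithm of related origin, depending on the dimension, occurs in the analysis of SOR [13].

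For a real sequence $z_0,\dots,z_K$, let $v_\ell(z)$ be the maximum of $\big(\sum(z_t-z_s)^2\big)^{1/2}$ over families of nonoverlapping integer intervals $[s,t]\subset[0,K]$ with $t-s\le\ell$. Nonoverlapping intervals may share an endpoint.

**Lemma 3.** *Let $y_0,\dots,y_K\ge0$, let $x_0=y_0$, and let $x_k=\max(e_kx_{k-1},y_k)$ with $e_k\in[a,b]$. If $\ell,\ell'$ are positive integers with $\ell'\ge R\ell$, then $v_\ell(x)\le4v_{\ell'}(y)$.*

**Proof.** Call $k$ a *contact* if $x_k=y_k$. We always have $x_k\ge y_k$ and $x_k\ge ax_{k-1}$. If $k$ is not a contact, then $x_k\le bx_{k-1}$.

Fix nonoverlapping intervals $I=[k,k']$ of length at most $\ell$. We first show that $|x_{k'}-x_k|\le A_I+A_I'$, where $A_I'$ is the absolute increment of $y$ over a subinterval of $I$ and $A_I$ is as follows.

* If $x_{k'}>x_k$, there is a last contact $t\in(k,k']$, and $x_{k'}-x_k\le y_t-y_k$. Take $A_I=0$.
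* Otherwise, let $t$ be the first contact in $[k,k']$, or $k'$ if there is none. Then $x_t-x_{k'}\le y_t-y_{k'}$. Take $A_I=(x_k-x_t)_+$.

Clearly $\sum(A_I')^2\le v_{\ell'}(y)^2$. Since $1+\sqrt8<4$, it suffices to prove $\sum A_I^2\le8v_{\ell'}(y)^2$.

The contacts cut $[0,K]$ into nonoverlapping pieces $[s,s']$, each starting at a contact and having no contact in its interior. If $A_I>0$, then $[k,t]$ lies in one piece. Fix a piece, and put
$$D=x_s-\min_{s\le j\le s'}x_j,\qquad\sigma=\ell(1-a)x_s\le\ell'(1-b)x_s .$$
We may assume $D>0$. The sequence $x$ is nonincreasing on $[s,s'-1]$. So the numbers $A_I$ belonging to this piece have sum at most $D$, and each is at most $\sigma$. Their squares therefore sum to at most $D\min(D,\sigma)$.

Let $m\ge1$ be least with $x_{s+m}\le x_s-D/2$. Before time $s+m$, the values of $x$ on the piece exceed $x_s/2$. Thus each of the first $m-1$ steps lowers $x$ by at least $(1-b)x_s/2$, and so $(m-1)(1-b)x_s\le D$. It follows that $[s,s+m]$ can be cut into
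$$\lceil m/\ell'\rceil\le1+(m-1)/\ell'\le1+D/\sigma$$
intervals of length at most $\ell'$. Now $y_s-y_{s+m}\ge x_s-x_{s+m}\ge D/2$. By the Cauchy–Schwarz inequality, the squared increments of $y$ over these intervals sum to at least
$$\frac{D^2}{4(1+D/\sigma)}\ge\frac18D\min(D,\sigma).$$
Summing over the pieces completes the proof. ∎

**Proof of Theorem 4.** We may take $B=I$.

*The lower bound.* Fix $K$. For a vector sequence $z^0,\dots,z^K$, put
$$W_j(z)^2=\sum_iv_{2^j}(z_i)^2,\qquad\Delta_l(z)^2=\sum_{m\ge0,\ (m+1)2^l\le K}\big\|z^{(m+1)2^l}-z^{m2^l}\big\|^2 .$$
An integer interval of length at most $2^j$ is the union of its maximal dyadic subintervals. There are at most two of these of each length $2^l$, $0\le l\le j$. By Minkowski's inequality, applied first over intervals and then over coordinates,
$$W_j(z)\le\sqrt2\sum_{l=0}^j\Delta_l(z). \tag{7}$$
If $\|C\|\le\gamma$, then also $\Delta_l(Cz)\le\gamma\Delta_l(z)\le\gamma W_l(z)$.

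Let $y^0=x^0$ and $y^k=(-q-Cx^{k-1})_+$ for $k\ge1$. Then $x^k=\max(E^kx^{k-1},y^k)$ and $y^0-y^1=\operatorname{res}(x^0)$. Separating the first step and shifting time by one gives
$$W_j(y)\le\|\operatorname{res}(x^0)\|+W_j(Cx).$$
With $r=1+\lfloor\log_2R\rfloor$, Lemma 3 and (7) yield
$$W_j(x)\le4W_{j+r}(y)\le4\|\operatorname{res}(x^0)\|+4\sqrt2\,\gamma\sum_{l=0}^{j+r}W_l(x).$$
Put $\rho=r/(r+1)$ and $\Omega=\sup_{j\ge0}\rho^jW_j(x)$, which is finite because $K$ is. Since
$$\rho^j\sum_{l=0}^{j+r}\rho^{-l}\le\frac{\rho^{-r}}{1-\rho}\le2.72\,(r+1),$$
we obtain $\Omega\le4\|\operatorname{res}(x^0)\|+16(r+1)\gamma\Omega$.

If $\gamma$ is below the stated lower bound, then $16(r+1)\gamma<1$. As $\Omega^2\ge W_0(x)^2=\sum_{k=1}^K\|d^k\|^2$, fact (ii) gives $\sum_{k\ge1}\|d^k\|^2\le\tau\|d^1\|^2$. Here $\tau$ depends only on $a$, $b$ and $\gamma$, so the same estimate holds from every iterate onward. By (iii), $x^k$ converges geometrically, and by (ii) its limit is $x^*$.

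*The upper bound.* We may assume $\ln R\ge16$. Let
$$m=\lfloor\sqrt R/4\rfloor,\qquad N=8m,\qquad L=\sum_{j=1}^m1/j .$$
Then $2NL\le16m^2\le R$ and $L\ge\frac12\ln R-\ln4$. We use $N$-periodic sequences, specified on $-m\le k<7m$. Write $\nabla z_k=z_k-z_{k-1}$, and $\hat z(\omega)=\sum_kz_k\omega^k$ for $\omega^N=1$, the sum being over one period.

Define $\eta$ by $\eta_0=L$, with $\nabla\eta_k=-1/k$ for $1\le|k|\le m$ and $\nabla\eta_k=0$ otherwise. Then $\eta_k\le L-1$ for $1\le k<7m$, and $\eta_k=0$ for $m\le k<7m$. For each of the $6m$ integers $T\in[m,7m)$, define
$$\xi_k^T=L-k/N\quad(1\le k<T),\qquad\xi_k^T=\eta_k\quad\text{otherwise}.$$
Thus $0\le\eta\le\xi^T\le L$. Put $\varepsilon=(1-a)/L$, $X^T=1+\varepsilon\xi^T$ and $Y=1+\varepsilon\eta$.

The values of $X^T$ lie in $[1,2]$, and no step lowers it by more than $1-a$. So $X_k^T\ge aX_{k-1}^T$ for all $k$. For $1\le k<T$, the decrease is $\varepsilon/N\ge2(1-b)$, so $X_k^T\le bX_{k-1}^T$. Consequently
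$$X_k^T=\max(e_kX_{k-1}^T,\,Y_k), \tag{8}$$
where $e_k=X_k^T/X_{k-1}^T\in[a,b]$ for $1\le k<T$, and $e_k=a$ otherwise.

Next we compare Fourier coefficients at an $N$-th root of unity $\omega\ne1$. The classical bound $|\sum_{j=1}^m\sin(jt)/j|\le\int_0^\pi s^{-1}\sin s\,ds<2$, valid for all $m$ and $t$ [8], gives $|\widehat{\nabla\eta}(\omega)|\le4$. On the other hand,
$$\widehat{\nabla\xi^T}(\omega)=f-L\omega^T+\frac1N\sum_{k=1}^{T-1}(\omega^T-\omega^k),$$
where $f=\sum_{k=-m}^{-1}\omega^k/|k|$ does not depend on $T$, and the last term has modulus less than $2$.

The powers of $\omega$ sum to zero over a period, so the mean of $\omega^T$ over our $6m$ values of $T$ has modulus at most $1/3$. The mean of $|f-L\omega^T|^2$ is therefore at least $8L^2/9$. Hence the root mean square of $|\widehat{\nabla\xi^T}(\omega)|$ is at least $\sqrt{8/9}\,L-2\ge\frac14\ln R$. Dividing by $|1-\omega|$, we get
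$$6m\,|\hat\eta(\omega)|^2\le\Big(\frac{16}{\ln R}\Big)^2\sum_T|\hat\xi^T(\omega)|^2 . \tag{9}$$

Finally, index coordinates by pairs $(T,s)$ with $s$ taken modulo $N$. Put $x_{(T,s)}^k=X_{k+s}^T$ and $y_{(T,s)}^k=Y_{k+s}$. For real periodic sequences $c$ and $z$, Parseval's identity reads
$$\sum_s\Big(\sum_kc_kz_{k+s}\Big)^2=\frac1N\sum_\omega|\hat c(\omega)|^2|\hat z(\omega)|^2 .$$
When $\sum c_k=0$, the term $\omega=1$ vanishes. So (9) implies the hypothesis of Lemma 1 with $\gamma=16/\ln R$. By (8), the resulting iteration (3) has the nonconstant periodic solution $\{x^k\}$. ∎

## 7. SOME CONCLUDING REMARKS

In the Euclidean norm-contraction approach, a safeguard can do harm only by decreasing too quickly. The restriction $E=0$ is unnecessary for the stationary algorithm of [14], while for variable safeguards the boundary $b(2-a)=1$ is exact. We have not considered the norms $\ell_p$, $p\ne2$, which also appear in [14].

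Several questions about the region beyond the threshold remain open. Theorem 4 gives the order of $\gamma_{\rm diag}$ but no asymptotic constant, and Theorem 3 is sharp only for $a=0$. The cycles in Sections 5 and 6 use nonscalar safeguards, and their dimension grows as the contraction constant shrinks. By Theorem 2(b), restricting to scalar safeguards or to three variables does not move the threshold itself, but either restriction may raise the critical constants beyond it.
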